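# Sharp Survival Bounds for Privacy-Preserving Gossip Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** Gossip protocols compute averages without a server, but participants may pool what they observe. Bouchra Pilet, Frey and Taïani proposed a protocol in which each peer, without any coordination, sends pure noise until it has initiated $l$ exchanges. Their Higher Order Survival Theorem is restricted to one family of attacks, to a corrupted fraction $\tau<1/2$, and to executions without closely repeated contacts. We remove these three restrictions. We assume atomic exchanges, uniform peer sampling, noise with a positive density, and a fixed honest-but-curious coalition that also sees who talks to whom. With $N$ peers, the worst-case probability that the coalition can recover a given input, over all schedulers that cannot see a peer's next partner, is exactly $(1-\frac1{N-1})^{(1-\tau)(N-1)l}\le e^{-(1-\tau)l}$. With Poisson clocks, this probability is $e^{-(2+o(1))(1-\tau)l}$ when $\tau$ is bounded away from $0$ and $1$ and $1\ll l\ll\sqrt N$. For the same range of $\tau$, protecting all $n$ honest peers at once has a sharp threshold: $l=\ln n/(1-\tau)$ for worst-case schedulers, and half of this for Poisson clocks.

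## 1 Introduction

Networks of personal devices often need the average of values that no device wishes to disclose. Gossip averaging [3] avoids collecting these values on a server, but it hands them to randomly chosen strangers. A common remedy adds masks that cancel in the sum [6,9,13]. It requires each peer to set up its masks with its neighbors before releasing anything, which is awkward when peers run at unrelated speeds.

Bouchra Pilet, Frey and Taïani [2] proposed a protocol that needs no such coordination. Each peer sends random values until it has initiated $l$ exchanges, and then starts averaging, whether or not the others are ready. The price is that a peer may send its noise to a partner that is already averaging. An attacker can then recover this noise from the partner's earlier and later messages, and can apply the same idea recursively.

The Higher Order Survival Theorem [2, Theorem 2] analyzes this recursion with a branching process. When a fraction $\tau<1/2$ of the peers is corrupted, it bounds the probability of success by an expression that simplifies to $\tau^2/(1-\tau)^2$. This bound does not decrease with $l$, and it says nothing about other attacks or about a corrupted majority. It also lasts only as long as the same peers do not meet in close succession [2, Assumption 1], a condition that eventually fails in a finite network.

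In this paper, we determine the resilience of the same protocol against every attack that recovers an input exactly, over an unlimited time. We assume atomic exchanges, uniform sampling, noise with a positive density, and a fixed honest-but-curious coalition. Let $n$ be the number of honest peers among $N$, and let $h=1-\tau$.

- For every $0<\tau<1$ and every $l\ge1$, the worst-case probability that a given peer is exposed is exactly $(1-\frac1{N-1})^{l(n-1)}\le e^{-hl}$ (Theorem 1). The worst case ranges over adaptive schedulers that cannot see a peer's next partner, and we show that some such restriction is necessary.
- For large $hl$, with almost the same guarantee, the peer is hidden among a majority of the honest peers (Theorem 2).
- With Poisson clocks, the exposure probability is $\exp(-2hl+O(\sqrt{l\ln l}))$, for $\tau$ bounded away from $0$ and $1$ and $1\ll l\ll\sqrt N$ (Theorem 3).
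- For the same range of $\tau$, the threshold for protecting every honest peer is $l=\ln n/h$ in the worst case and $l=\ln n/(2h)$ with Poisson clocks (Theorem 4). Above it, Gaussian noise gives a quantitative guarantee for inputs with the same sum.

Our analysis rests on two observations. First, of any two peers, the one that finishes first makes all its $l$ attempts while the other is still sending noise, whatever the schedule. Second, the space of values that the attacker cannot determine loses a dimension whenever a corrupted peer reads an undetermined value. The first observation gives the worst-case guarantee, and the second gives the matching attack for Poisson clocks.

## 2 System Model and Problem

**System model.** There are $N$ peers. A set $H$ of $n\ge2$ peers is honest, and the remaining $N-n\ge1$ peers are corrupted. These sets are fixed in advance. We write

$$h=\frac{n-1}{N-1},\qquad \tau=1-h=\frac{N-n}{N-1}.$$

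Thus $\tau$ is the probability that an honest peer samples a corrupted one. It differs from the fraction used in [2] by at most $1/N$.

An execution is an infinite sequence of atomic exchanges. At each step, a *scheduler* names an initiator. The initiator then draws its partner uniformly among the $N-1$ other peers, independently of the past. The scheduler may be randomized and may depend on all earlier initiator–partner pairs, but not on inputs or message contents. Every peer must initiate infinitely often, almost surely. We call the sequence of pairs the *trace*.

*Poisson clocks* [3] are a special case. Here each ordered pair of peers exchanges at the points of an independent Poisson process of rate $1/(N-1)$, so each peer initiates at rate $1$.

**The private averaging problem.** Peer $i$ holds an input $x_i\in\mathbb R$, and all peers follow the protocol. The attacker is the universal node-edge attacker of [2]. Its *view* contains the entire trace with its timing, the inputs and random values of the corrupted peers, and all messages that they send or receive.

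A trace *exposes* an honest peer $i$ if, given this trace, some measurable function of the view equals $x_i$ almost surely for every input vector. Otherwise $i$ *survives*.

For quantitative statements, we use the comparison underlying Gaussian differential privacy [7]. Two views are *$\mu$-indistinguishable* if testing one against the other is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

## 3 Privacy-Preserving Averaging

We first restate the protocol, and then reduce exposure to linear algebra. This reduction follows known ideas, which we credit in Section 5.

### 3.1 The Algorithm

We study Algorithm 2 of [2] with privacy level $l\ge1$ at every peer, without the request forwarding of [2, Section 3.2]. A peer is *masking* up to and including the $l$-th exchange that it initiates, and it is *open* afterwards.

The *mass* $m_u$ of peer $u$ is the sum $val+err$ of its two variables while it is masking, and $val$ once it is open. Initially $m_u=x_u$. An exchange between $u$ and $v$ then proceeds as follows.

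1. Peer $u$ sends $s_u$, which is a fresh random value (a *fake*) if $u$ is masking, and $m_u$ if $u$ is open. Peer $v$ sends $s_v$ in the same way.
2. Peer $u$ adds $(s_v-s_u)/2$ to its mass, and peer $v$ subtracts the same amount.

Fakes are independent, and have a density that is positive on all of $\mathbb R$.

### 3.2 Silent Runs and Masked Exchanges

Fix a trace. A *run* assigns real numbers to all inputs and fakes. It is *silent* if the inputs and fakes of corrupted peers are zero, and every message sent to a corrupted peer is zero.

In a silent run, corrupted peers keep mass zero and send only zeros. Exchanges with them therefore move no mass, and the total honest mass is constant. Moreover, an open peer has mass zero whenever it meets a corrupted peer.

**Property 1 (Exposure Property)** *A trace exposes $i$ if and only if $x_i=0$ in every silent run.*

*Proof.* Every peer opens after finitely many steps, so runs form a finite-dimensional space. The values in the view are linear functions of the run, and their common kernel is the set of silent runs. If $x_i$ vanishes on this kernel, it is a linear combination of finitely many observed values.

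Otherwise, take a silent run with inputs $\Delta$, fakes $\phi$, and $\Delta_i\ne0$. Adding $\Delta$ to the inputs has the same effect on the view as subtracting $\phi$ from the fakes. Since the fakes have a positive density, the laws of the view under $x$ and $x+\Delta$ have the same null sets. No function of the view can then equal $x_i$ almost surely under the first law and $x_i+\Delta_i$ almost surely under the second. □

An exchange is *masked* if both participants are honest and masking. The *mask graph* is the multigraph on $H$ with one edge per masked exchange. We denote its Laplacian by $L$, the pseudoinverse of $L$ by $L^+$, and the second smallest eigenvalue of $L$ by $\lambda_2$.

**Property 2 (Masking Property)** *Fix a trace, and let $\Delta\in\mathbb R^H$ sum to zero on each component of the mask graph.*

*(a) Some silent run has honest inputs $\Delta$. In particular, every peer that takes part in a masked exchange survives.*

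*(b) If fakes are $\mathcal N(0,\sigma^2)$, the views obtained before and after adding $\Delta$ to the honest inputs are $\mu$-indistinguishable, with $\mu^2=2\Delta^{\top}L^+\Delta/\sigma^2$.*

*Proof.* Let $B$ be a signed incidence matrix of the mask graph, and let $g$ list the amounts $(s_v-s_u)/2$ moved by the masked exchanges. Put $y=x_H+Bg$, where $x_H$ is the vector of honest inputs.

The mass of a peer affects none of its messages until it opens, and by then all its masked exchanges are over. By induction on the steps, every message outside the masked exchanges is thus a linear function of $y$, the corrupted inputs, and the fakes sent outside masked exchanges.

The hypothesis says that $\Delta$ lies in the range of $B$. For (a), choose the fakes of the masked exchanges so that $Bg=-\Delta$, and set all other fakes and the corrupted inputs to zero. Then $y=0$, so the run is silent. A masked exchange between $i$ and $j$ allows $\Delta=e_i-e_j$, and Property 1 shows that $i$ survives.

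For (b), $y$ has law $\mathcal N(x_H,\sigma^2L/2)$ and is independent of the other fakes. Testing a shift by $\Delta$ of this Gaussian is equivalent to testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. The view is a randomized function of $y$, so it cannot make the test easier. □

## 4 Evaluation

We check correctness under our schedulers, then study the survival of one peer, and finally that of the whole network. For $A\subset H$, let $X_A$ be the number of masked exchanges with exactly one participant in $A$. We use the convention $0^0=1$.

We also use three standard Chernoff bounds (see, e.g., [12]). A Poisson variable $Z$ of mean $m$ satisfies

$$\Pr(Z\ge m+a)\le e^{-a^2/(2(m+a))},\qquad \Pr(Z\le m-a)\le e^{-a^2/(2m)}\qquad(a>0).$$

A sum $Z$ of independent Bernoulli variables with total mean at most $m$ satisfies $\Pr(Z\ge a)\le(em/a)^a$ for $a>m$.

### 4.1 Averaging Correctness

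As shown in [2], exchanges preserve the total mass. Let $V$ be the sum of the squared deviations of the masses from their average. Once all peers are open, an exchange between $u$ and $v$ lowers $V$ by $(m_u-m_v)^2/2$.

For every initiator $u$, we have $\sum_v(m_u-m_v)^2\ge V$. Each step therefore multiplies the expectation of $V$ by at most $1-\frac1{2(N-1)}$. Since $V$ never increases, all masses converge almost surely to the exact average under every scheduler.

### 4.2 Attack Resilience

**Arbitrary Schedulers** A scheduler can make two particular peers unlikely to overlap in one direction, but never in both. The next property turns this into a bound on every cut.

**Property 3 (Cut Property)** *For every scheduler, every $A\subset H$ of size $k$, and every $z\in[0,1]$,*

$$\mathbb E\,z^{X_A}\le\Big(1-\frac{1-z}{N-1}\Big)^{lk(n-k)}.$$

*Proof.* If the initiator of step $s$ is honest and masking, let $a_s$ be the number of masking honest peers on the other side of the cut $(A,H\setminus A)$. Otherwise let $a_s=0$. This number is determined before the partner is drawn, and the step contributes to $X_A$ with conditional probability $a_s/(N-1)$.

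Put $q=1-\frac{1-z}{N-1}$, and let $X_A(s)$ be the count after $s$ steps. Bernoulli's inequality gives $1-a_s(1-q)\le q^{a_s}$. Hence

$$M_s=z^{X_A(s)}\,q^{-(a_1+\dots+a_s)}$$

is a nonnegative supermartingale with $M_0=1$.

Now take $u\in A$ and $v\in H\setminus A$. Whichever of the two opens first makes its $l$ masking initiations while the other is masking. This pair thus contributes at least $l$ to $\sum_sa_s$, and so $\sum_sa_s\ge lk(n-k)$. By Fatou's lemma,

$$1\ge\mathbb E M_\infty\ge q^{-lk(n-k)}\,\mathbb E z^{X_A}.\qquad\square$$

For a single peer and $z=0$, an attack attains this bound.

**Theorem 1 (Exact Survival Theorem)** *For all $N>n\ge2$, all $l\ge1$, and every honest peer $i$,*

$$\max_{\text{schedulers}}\Pr(i\text{ is exposed})=\Big(1-\frac1{N-1}\Big)^{l(n-1)}\le e^{-(1-\tau)l}.$$

*Proof.* By Property 2, an exposed peer has $X_{\{i\}}=0$. Property 3 with $z=0$ gives the upper bound.

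For the lower bound, fix a corrupted peer $c$. In a *sweep*, $c$ initiates until it has contacted every honest peer. The scheduler runs four stages, and then continues in round-robin order.

1. Each honest peer other than $i$ initiates $l$ exchanges.
2. Peer $c$ sweeps.
3. Peer $i$ initiates $l$ exchanges.
4. Peer $c$ sweeps again.

With probability exactly $(1-\frac1{N-1})^{l(n-1)}$, nobody contacts $i$ in stage 1. Suppose that this happens, and consider a silent run. Sweeps move no mass. During the first sweep, all honest peers other than $i$ are open, so their masses are zero, while the mass of $i$ is still $x_i$. The total honest mass is therefore $x_i$.

During the second sweep, all honest peers are open, so the total honest mass is zero. This total is constant, hence $x_i=0$, and Property 1 applies. □

For $\tau=0.4$ and $l=20$, the bound of [2] is about $0.44$, while Theorem 1 gives less than $7\cdot10^{-6}$. For $\tau=0.8$ and $l=50$, where [2, Theorem 2] does not apply, it gives less than $5\cdot10^{-5}$. The attack needs only one corrupted peer, and it works however the fakes are generated.

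Survival alone would be a weak guarantee if the attacker could learn the sum of $x_i$ and a few other inputs. Our next theorem shows that this is unlikely.

**Theorem 2 (Crowd Theorem)** *Let $n\ge8$ and $w=hl\ge1$. Under every scheduler, the component of $i$ in the mask graph has at most $n/2$ peers with probability at most*

$$e^{-w}+O\big(we^{-3w/2}\big),$$

*where the implied constant is absolute. Outside this event, the view determines no partial sum of honest inputs that includes $x_i$ and has at most $n/2$ terms.*

*Proof.* Call each of the first $l$ initiations of an honest peer a *slot*. We may draw the partners of all slots in advance, independently, and reveal each one when its slot is used.

Suppose that the component of $i$ is a set $A$ of size $k\ge2$. Then $X_A=0$, and $k-1$ distinct slots realize the edges of a spanning tree of $A$. By Cayley's formula, there are at most $\binom{n-1}{k-1}k^{k-2}(2l)^{k-1}$ choices of the set, the tree and the slots. Each choice is realized with probability $(N-1)^{-(k-1)}$.

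Condition on one such choice. The other slots remain independent and uniform, and the prescribed slots do not cross the cut. We repeat the proof of Property 3 with $z=0$, setting $a_s=0$ at the prescribed slots. This lowers $\sum_s a_s$ by at most $(k-1)(n-k)$. The conditional probability of $X_A=0$ is thus at most

$$\exp\Big(-\frac{(l-1)k(n-k)}{N-1}\Big)\le e^{-(w-1)k(1-k/n)}.$$

We have $k^{k-2}/(k-1)!\le e^{k-1}$. We also have $k(1-k/n)\ge1+k/4$ for $2\le k\le n/2$: this follows from $k/n\le1/2$ when $k\ge4$, and from $n\ge8$ when $k=2,3$. The sizes $2\le k\le n/2$ therefore have total probability at most

$$\sum_{k\ge2}(2ew)^{k-1}e^{-(w-1)(1+k/4)}.$$

For large $w$, this geometric series is $O(we^{-3w/2})$, and for bounded $w$ the claimed estimate is trivial. Size $1$ has probability at most $e^{-w}$ by Property 3.

Finally, suppose that the component has more than $n/2$ peers. It then contains a peer $j$ outside any given partial sum with at most $n/2$ terms. By Property 2, some silent run has inputs $e_i-e_j$, and the proof of Property 1 shows that the sum is not determined. □

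Our schedulers choose the initiator before its partner is known. The next property shows that this condition cannot simply be dropped.

**Property 4 (Look-Ahead Property)** *A scheduler that is told the next partner of $i$ in advance can expose $i$ with probability at least $1-l^2/(N-1)$.*

*Proof.* Fix a corrupted peer $c$, and repeat the following $l$ times. If the next partner $j$ of $i$ is corrupted, let $i$ initiate. Otherwise, let $j$ initiate until it is open, let $c$ sweep, let $i$ initiate, and let $c$ sweep again. End with one more sweep, followed by round-robin order.

Before that last sweep, honest peers other than $i$ initiate at most $l^2$ times. With probability at least $1-l^2/(N-1)$, none of them contacts $i$.

In that case, consider a silent run. Every honest partner of $i$ has mass zero both before and after its exchange with $i$, so this exchange moves no mass. Peer $i$ thus opens with mass $x_i$, and the last sweep forces $x_i=0$. □

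**Poisson Clocks** With Poisson clocks, almost all peers open near time $l$. Throughout this part, we fix $\tau_0>0$ and assume

$$\tau_0\le\tau\le1-\tau_0,\qquad l\to\infty,\qquad l^2=o(N).\tag{1}$$

Implied constants depend only on $\tau_0$, and statements hold for sufficiently large $l$ and $N$. We set

$$\delta=l^{-1/2},\qquad t_-=l-2\sqrt{l\ln l},\qquad t_+=l+4\sqrt{l\ln l}.$$

Let $G$ be the event that at most $\delta n$ honest peers are open at time $t_-$. On this event, a peer is protected both by its own requests and by those it receives, which doubles the exponent.

**Property 5 (Poisson Cut Property)** *Under (1), $\Pr(G^c)\le e^{-n/\sqrt l}$. Moreover, for every $A\subset H$ of size $1\le k\le n/2$ and every $z\in[0,1)$,*

$$\mathbb E\big[z^{X_A}\mathbf 1_G\big]\le\Big(2\exp\big(-2ht_-(1-z)(1-k/n-\delta)\big)\Big)^k.$$

*Proof.* Each honest peer is open at time $t_-$ with probability at most $e^{-(l-t_-)^2/(2l)}=l^{-2}$, independently of the others. Hence $\Pr(G^c)\le(el^{-3/2})^{\delta n}\le e^{-n/\sqrt l}$.

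Put $\beta=(1-z)h(1-k/n-\delta)\in(0,1)$ and $\rho=\frac{1-\beta}{1+\beta}\le e^{-2\beta}$. For $t\le t_-$, define

$$f(0,t)=1,\qquad f(r,t)=e^{-2\beta(t_--t)}+\rho^r\quad(r\ge1).$$

Let $r_u(t)$ be the number of masking initiations that $u$ has left, and let $X_A(t)$ be the count at time $t$. Consider

$$M_t=z^{X_A(t)}\prod_{u\in A}f(r_u(t),t),$$

stopped at time $t_-$, or earlier if more than $\delta n$ honest peers are open.

Let $b$ be the current number of masking honest peers outside $A$, divided by $N-1$. Before stopping, $b'=(1-z)b$ is at least $\beta$. A masking peer $u\in A$ initiates a masked exchange across the cut at rate $b$, and initiates other exchanges at rate $1-b$. It also receives a masked exchange across the cut at rate $b$.

With $r=r_u(t)$, the contribution of $u$ to the drift of $M$ is therefore $M_t/f(r,t)$ times

$$\partial_tf(r,t)+(1-b')f(r-1,t)-(1+b')f(r,t).$$

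This expression decreases with $b'$. Writing $E=e^{-2\beta(t_--t)}$, it is at most

$$2\beta E+(1-\beta)(E+\rho^{r-1})-(1+\beta)(E+\rho^r)=0.$$

Thus $M$ is a bounded supermartingale. On $G$, it runs until $t_-$, where every factor $f$ is at least $1$, so $M_{t_-}\ge z^{X_A}$. We conclude that

$$\mathbb E[z^{X_A}\mathbf 1_G]\le M_0=(e^{-2\beta t_-}+\rho^l)^k\le(2e^{-2\beta t_-})^k.\qquad\square$$

For the converse, let $I_i$ be the event that $i$ has no exchange with an honest peer before time $t_+$. Its probability is $e^{-2ht_+}$. On this event, $i$ may still be masking and may later exchange with many honest peers. We must show that the attacker can undo all these exchanges, even when $\tau<1/2$ and the recursion of [2] is supercritical.

**Property 6 (Straggler Property)** *Under (1), $\Pr(i\text{ survives}\mid I_i)=O(l^{-2}+l^2/N)$.*

*Proof.* We condition on $I_i$ throughout. This switches off the Poisson processes between $i$ and the other honest peers until time $t_+$, and changes nothing else. Put $t_1=l+3\sqrt{l\ln l}$ and $t_2=t_++4l$.

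*Step 1: few peers are still masking.* Let $P_t$ be the number of masking honest peers at time $t$. By time $t_1$, an honest peer $j\ne i$ has initiated a Poisson number of exchanges with mean $t_1(1-\frac1{N-1})\ge t_1-1$. It is still masking with probability at most $l^{-9/2+o(1)}\le l^{-4}$. Hence

$$\mathbb EP_t\le a:=1+nl^{-4}\qquad(t\ge t_1).$$

*Step 2: few open peers have an unknown mass.* Consider the runs that satisfy the conditions for silence up to time $t$. Let $K_t$ be the vector space of the masses that these runs give to the open honest peers at time $t$, and let $D_t=\dim K_t$.

Call an open honest peer *uncertain* if its coordinate is not identically zero on $K_t$. Let $U_t$ be the number of uncertain peers, so that $D_t\le U_t$. These quantities depend only on the trace up to time $t$. Exchanges affect them as follows.

- An exchange between two open honest peers replaces $K_t$ by a linear image, so it does not increase $D_t$.
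- An exchange between a corrupted peer and an open honest peer $j$ intersects $K_t$ with $\{m_j=0\}$. It lowers $D_t$ by one if $j$ is uncertain, and otherwise changes nothing. Each honest peer has exchanges with corrupted peers at rate $2\tau$.
- An exchange involving a masking honest peer changes or adds at most two coordinates, so it raises $D_t$ by at most two. Such exchanges occur at rate at most $2P_t$.
- An exchange between two corrupted peers has no effect.

For $t\ge t_1$, we therefore have

$$\frac{d}{dt}\mathbb ED_t\le4a-2\tau\,\mathbb EU_t\le4a-2\tau\,\mathbb ED_t.$$

The outer inequality gives $\mathbb ED_{t_+}\le ne^{-2\tau\sqrt{l\ln l}}+2a/\tau=O(a)$. Integrating the first inequality over $[t_+,t_2]$ and using Step 1, we obtain

$$\int_{t_+}^{t_2}\mathbb E(U_t+P_t)\,dt=O(la).\tag{2}$$

*Step 3: the partners of $i$ avoid these peers.* The *watched* peers at time $t$ are $i$ and all honest peers that have already exchanged with $i$ while $i$ was masking. An exchange in $(t_+,t_2]$ is *bad* if, just before it, one participant is watched and the other is honest and either masking or uncertain. Consider the following events.

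1. Peer $i$ has at most $16l$ exchanges in $(t_+,t_2]$, and it is open by time $t_++2l$.
2. Every watched peer meets a corrupted peer in $(t_++2l,t_2]$.
3. No bad exchange occurs.

The number of exchanges of $i$ in $(t_+,t_2]$ is Poisson with mean $8l$. The number of its initiations in $(t_+,t_++2l]$ is Poisson with mean $2l$. Event 1 thus fails with probability $e^{-\Omega(l)}$.

On event 1, the watched set has at most $16l+1$ members and does not grow after $t_++2l$. By independence of increments, the probability that event 1 holds and event 2 fails is at most $(16l+1)e^{-4\tau l}$.

While at most $16l+1$ peers are watched, bad exchanges occur at rate at most $2(16l+1)(U_t+P_t)/(N-1)$. By (2), the probability that event 1 holds and event 3 fails is $O(l^2a/N)$. All three events therefore hold with probability $1-O(l^{-2}+l^2/N)$.

*Step 4: these events expose $i$.* Take a silent run. By event 3, every honest partner of a watched peer during $(t_+,t_2]$ sends zero, since it is open and not uncertain.

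Suppose that $i$ sends a fake $\phi$ to an honest peer $j$. Then $j$ is open and sends zero, so its mass becomes $\phi/2$, and it is watched from then on. Each of its subsequent exchanges with an honest peer halves this mass, until it meets a corrupted peer. By event 2, this meeting occurs by time $t_2$, and it forces the mass to be zero. Hence $\phi=0$.

Messages exchanged with corrupted peers are also zero. So all messages that $i$ sends or receives while masking are zero, and $i$ opens with mass $x_i$. This mass is likewise halved at each honest exchange until $i$ meets a corrupted peer, which happens by time $t_2$. Thus $x_i=0$, and Property 1 applies. □

**Theorem 3 (Poisson Survival Theorem)** *With Poisson clocks and under (1), every honest peer $i$ satisfies*

$$\Pr(i\text{ is exposed})=\exp\Big(-2(1-\tau)l+O\big(\sqrt{l\ln l}\big)\Big).$$

*Proof.* Properties 2 and 5, with $k=1$ and $z=0$, give the upper bound

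$$2e^{-2ht_-(1-1/n-\delta)}+e^{-n/\sqrt l}.$$

By (1), we eventually have $n/\sqrt l\ge2l$, so this bound has the required form. Property 6 gives the lower bound $(1-o(1))e^{-2ht_+}$. □

Higher-order attacks can thus be exponentially more successful than first-order ones. For $\tau=0.1$, the bound $(\tau+\tau^2-\tau^3)^l$ of [2] on first-order attacks equals $0.109^l$. The true exposure probability with Poisson clocks is $(e^{-1.8}+o(1))^l$, and $e^{-1.8}\approx0.165$.

### 4.3 Network-Wide Privacy

We now determine how many exchanges are needed to protect all honest peers at once. We use the discrete Cheeger inequality in the following form. If a multigraph on $n$ vertices has maximum degree at most $d$, and every set $A$ of at most $n/2$ vertices has at least $\varphi|A|$ outgoing edges, then $\lambda_2\ge\varphi^2/(2d)$. This follows from the regular case [11] by adding loops.

**Theorem 4 (Threshold Theorem)** *Let $n\to\infty$ with $\tau_0\le\tau\le1-\tau_0$ and $(1-\tau)l/\ln n\to\gamma$, for fixed $\tau_0,\gamma>0$.*

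*(a) Suppose that $\gamma>1$ and the scheduler is arbitrary, or that $\gamma>1/2$ and the clocks are Poisson. With probability $1-o(1)$ over the trace, $\lambda_2\ge c_\gamma(1-\tau)l$, where $c_\gamma>0$ depends only on $\gamma$. All honest peers then survive. If fakes are $\mathcal N(0,\sigma^2)$, any two input vectors $x,x'$ with the same sum and the same corrupted entries then give $\mu$-indistinguishable views, with*

$$\mu\le\frac{\|x-x'\|_2}{\sigma}\sqrt{\frac{2}{c_\gamma(1-\tau)l}}.$$

*(b) If $\gamma<1$, some scheduler exposes an honest peer with probability $1-o(1)$. If $\gamma<1/2$, Poisson clocks do so too.*

*Proof.* Condition (1) holds, because $l=\Theta(\ln N)$.

(a) For an arbitrary scheduler, put $w=hl$ and let $G$ be the sure event. For Poisson clocks, put $w=2ht_-$ and keep $G$ as before. In both cases, for large $n$, we have $w\ge hl$ and $w\ge(1+\varepsilon)\ln n$, where $\varepsilon\in(0,1]$ depends only on $\gamma$. For $|A|=k\le n/2$, Properties 3 and 5 give

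$$\mathbb E[z^{X_A}\mathbf 1_G]\le\big(2e^{-w(1-z)(1-k/n-\delta)}\big)^k.$$

Put $\eta=\varepsilon/16$. Fix $z\in(0,1)$ and $\alpha>0$ such that $z+\alpha\ln(1/z)\le\eta/2$. Once $\delta\le\eta/2$, Markov's inequality yields

$$\Pr(X_A\le\alpha wk,\ G)\le\big(2e^{-w(1-k/n-\eta)}\big)^k.$$

There are at most $(en/k)^k$ sets of size $k$. Their total contribution is at most $(2e\,n^{-3\varepsilon/4})^k$ for $k\le\eta n$, and at most $(2e\,\eta^{-1}n^{-7/16})^k$ for $\eta n<k\le n/2$. The sum over $k\ge1$ tends to zero, and so does $\Pr(G^c)$. With probability $1-o(1)$, every nonempty set of at most $n/2$ honest peers thus satisfies $X_A>\alpha w|A|$.

The degree of a peer in the mask graph is at most the number of slots that join it to another honest peer. This number is a sum of independent Bernoulli variables with total mean $2hl$. It reaches $12hl$ with probability at most $(e/6)^{12hl}\le n^{-4}$, since $hl\ge\frac12\ln n$.

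With probability $1-o(1)$, all degrees are therefore below $12hl$, and Cheeger's inequality gives

$$\lambda_2\ge\frac{\alpha^2w^2}{24hl}\ge\frac{\alpha^2}{24}\,hl.$$

The mask graph is then connected, and the remaining claims follow from Property 2.

(b) Let $\gamma<\gamma'<1$, and fix a set $A$ of $\lceil n^{\gamma'}\rceil$ honest peers. The scheduler first lets every honest peer outside $A$ initiate $l$ exchanges. A given member of $A$ is never contacted with probability

$$p=\Big(1-\frac1{N-1}\Big)^{l(n-|A|)}=n^{-\gamma+o(1)}.$$

Two given members are both missed with probability at most $p^2$. The number of missed members thus has mean $|A|p\to\infty$, and its variance is at most its mean. By Chebyshev's inequality, some $i\in A$ is missed with probability $1-o(1)$.

The scheduler selects such an $i$ and lets each other member of $A$ initiate $l$ exchanges. They contact $i$ with probability at most $l|A|/(N-1)=o(1)$. If they do not, stages 2–4 in the proof of Theorem 1 expose $i$.

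For Poisson clocks and $\gamma<1/2$, let $Y$ count the honest peers $i$ for which $I_i$ holds. We have

$$\mathbb EY=ne^{-2ht_+}=n^{1-2\gamma-o(1)}\to\infty.$$

For $i\ne j$, we also have $\Pr(I_i\cap I_j)=\Pr(I_i)^2e^{2t_+/(N-1)}$. Chebyshev's inequality gives $Y/\mathbb EY\to1$ in probability. By Property 6, the expected number of these peers that survive is $o(\mathbb EY)$. Markov's inequality then shows that, with probability $1-o(1)$, at least $\mathbb EY/2$ peers are exposed. □

## 5 Related work

The closest work is [2], to which we owe the protocol, the attacker model, and the idea of recovering a message from a partner's neighboring exchanges. Its branching argument follows one exchanged value through one recursive attack. We consider the initial value itself and every function of the view. Our attacks do not contradict [2, Theorem 2], since they use more information and are not limited by its Assumption 1.

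Pairwise masks that cancel in the sum are well established. Gupta, Katz and Chopra [9] prove that such masks reveal only the sum of the honest inputs when the honest peers induce a connected graph. Dellenbach, Bellet and Ramon [6] use Gaussian masks in gossip averaging, and Allouah et al. [1] relate the privacy of such masks to the graph Laplacian. Property 2 adapts these ideas, and we do not claim its principle as new. The difference is that those works start from a given graph of masks, whereas our graph results from a race that a scheduler can influence.

GOPA, by Sabater, Bellet and Ramon [13], places masks on a random $k$-out graph. With an honest fraction $\rho$, its guarantee requires, among other conditions, $\rho k\ge6\log(\rho N/3)$ [13, Theorem 3], and each peer sets up all its masks before releasing its value. Theorem 4 shows that the constant $1$, or $1/2$ with Poisson clocks, is the threshold for a protocol in which nobody waits for the masks of others. This comparison concerns only the number of exchanges. GOPA also adds independent noise to protect the sum, and it handles dropouts and malicious users.

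IncA, by Sabater, Ben Mokhtar and Ramon [14], provides differential privacy against colluding peers that know the communication pattern, but it runs in synchronous rounds. Hanzely et al. [10] insert decaying noise into asynchronous gossip, without a formal privacy guarantee. Muffliato [4] amplifies privacy through gossip, at the cost of a noisy average.

El Mrini, Cyffers and Bellet [8] and Dekker, Erkin and Conti [5] express reconstruction attacks as linear systems, as does the analysis of IncA. Property 1 takes the same viewpoint. Property 6 goes on to bound the dimension of the unresolved part of such a system along a random asynchronous execution. The union bound over cuts, the spanning-tree count, and the second-moment count of isolated peers are classical tools from the study of random graph connectivity.

## 6 Conclusion

We replaced the Higher Order Survival Theorem with an exact worst-case formula that holds for every corrupted fraction and covers all attacks that recover an input exactly. We also determined the exponent for Poisson clocks and the thresholds for protecting the whole network.

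These results require atomic exchanges, uniform sampling, passive and static corruption, and a scheduler that cannot see the next partner. It remains open to determine the second-order term in Theorem 3, and its exponent when the corrupted fraction tends to zero. Another direction is to design an uncoordinated protocol that withstands the look-ahead attack of Property 4.
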